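\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\dd}{{\rm d}}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Determining two random sources with positive profiles in a stochastic
degenerate parabolic equation from one terminal value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a one-dimensional stochastic degenerate parabolic equation with
random Lipschitz nonlinearities and sources $h_k(t)r_k(x,t)\dd B_k(t)$,
$k=1,\dots,n$. The known profiles $r_k$ are bounded, uniformly positive,
Lipschitz in space and continuous in time with a deterministic modulus. For
$n\le2$ we prove that the value of the solution at one interior point at the
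final time, regarded as a random variable, determines the adapted intensities
$h_k$ with Lipschitz stability. If an additive constant in the initial state is
included among the unknowns, the measurement map is a bi-Lipschitz bijection
onto the square integrable functionals of the noise. For a suitable bounded
random potential, uniqueness fails when $n=3$. It can also fail when $n=1$ if
the profile is discontinuous at a single time.

\vskip 0.3cm
{\bf AMS Subject Classifications:} 35R30, 60H15, 35K65

\vskip 0.3cm
{\bf Keywords:} Stochastic degenerate parabolic equation, inverse random source
problem, point measurement, Lipschitz stability, non-uniqueness.
\end{abstract}

\section{Introduction}

Let $B=(B_1,\dots,B_n)$ be a standard Brownian motion on a complete probability
space $(\Omega,\F,\PP)$, with augmented natural filtration $\{\F_t\}_{t\ge0}$.
Fix $T>0$ and $\alpha\in(0,2)$, and write $I=(0,1)$, $Q_T=I\times(0,T)$. We study
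\begin{align}\label{eq}\left\{
\begin{array}{ll}
\dd y-(x^\alpha y_x)_x\dd t=f(x,t,y,y_x)\dd t&\\
\qquad\quad+\sum_{k=1}^n\big(g_k(x,t,y)+h_k(t)r_k(x,t)\big)\dd B_k(t),&(x,t)\in Q_T,\\
y(1,t)=0,&t\in(0,T),\\
y(0,t)=0\ {\rm if}\ \alpha<1,\quad (x^\alpha y_x)(0,t)=0\ {\rm if}\ \alpha\ge1,&t\in(0,T),\\
y(x,0)=y_0(x)+\mu,&x\in I.
\end{array}\right.
\end{align}
The function $y_0\in L^2(I)$ and the progressively measurable fields $f,g_k,r_k$
are known.

For $n=1$, $f=g_1=0$ and $\mu=0$, Wu, Chen and Wang \cite[Theorem 5.1]{WCW}
proved Lipschitz stability for the intensity when $y$ is observed on the union of
$\omega\times(0,T)$ and $I\times\{T\}$. Here $\omega=(x_1,x_2)$ with
$0<x_1<x_2<1$. Their unknown is a scalar adapted process, and by martingale
representation such a process carries as much information as one centered random
variable. This suggests that a single point of observation might be exactly the
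right amount of data.

\vspace{2mm}
{\noindent\bf Inverse random source problem.} Given $x_0\in\omega$, find
$\mu\in\mathbb R$ and $h\in L^2_\F(0,T;\mathbb R^n)$ in (\ref{eq}) from the
random variable $y(x_0,T)$.

\vspace{2mm}
As in \cite{WCW}, the datum is known as a function on $\Omega$, and not only in
law. We use the following assumptions, in which $L$, $r_0>0$ and
$\beta>\alpha-1$ are constants.
\begin{itemize}
\item[(H1)] $f(x,t,0,0)$ and $g_k(x,t,0)$ are bounded, and
\begin{align*}
|f(x,t,y,z)-f(x,t,y',z')|&\le L\big(|y-y'|+x^\beta|z-z'|\big),\\
|g_k(x,t,y)-g_k(x,t,y')|&\le L|y-y'|.
\end{align*}
\item[(H2)] $r_0\le r_k\le L$ and $|r_{k,x}|\le L$.
\item[(H3)] $|r_k(x,t)-r_k(x,s)|\le\varpi(|t-s|)$, where $\varpi$ is
deterministic and nondecreasing, and $\varpi(0+)=0$.
\end{itemize}
Assumption (H1) allows a gradient term with a bounded coefficient if $\alpha<1$,
and with a coefficient of size $x^{\alpha/2}$ for every $\alpha$. For $n=1$, (H2)
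is the hypothesis of \cite{WCW}, once the sign of the profile is moved into $h$.

\vspace{2mm}
{\noindent\bf Remark 1.1.} The case $f=g_k=0$ is elementary. If $S(t)$ is the
degenerate heat semigroup, then
\[
y(x_0,T)=[S(T)(y_0+\mu)](x_0)+\sum_k\int_0^T[S(T-t)r_k(t)](x_0)\,h_k(t)\dd B_k(t).
\]
By the maximum principle the weights lie between two positive constants. So
It\^o's isometry solves the problem for every $n$, without (H3). With a random
potential or a nonlinearity, the influence of $h(t)$ on $y(x_0,T)$ depends on the
noise after time $t$, and this argument is lost.

\vspace{2mm}
Inverse problems for stochastic equations with random coefficients are usually
treated by Carleman estimates. See \cite{Lu,Yuan} for parabolic equations,
\cite{LZ} for hyperbolic equations, \cite{YWLW} for the Grushin equation, and the
book \cite{LWbook}, whose Section 2.7 recovers a source in the diffusion term from
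the whole terminal state. These results use data on open subsets of the domain
or of its boundary. For linear equations with deterministic coefficients,
explicit representations are available. They were used to recover deterministic
intensities from the time history at one point in \cite{LWZ}, from boundary flux
in \cite{WYZ}, and, for point sources and with Lipschitz stability, from boundary
traces in \cite{LW}. We know of no earlier result with one terminal value for
random coefficients or nonlinear equations.

We show that the answer depends on the number of noises. Under (H1)--(H3) and for
$n\le2$, Theorem \ref{stab} gives
\[
|\mu^{(1)}-\mu^{(2)}|^2+\E\int_0^T|h^{(1)}-h^{(2)}|^2\dd t
\le C\,\E\min_{x\in\overline\omega}\big|(y^{(1)}-y^{(2)})(x,T)\big|^2 .
\]
The minimum is inside the expectation, so the sensor may be placed at the least
favorable point for each sample. Under the same assumptions, Theorem \ref{onto}
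shows that every square integrable datum is attained. Thus the inverse problem is
well posed in the sense of Hadamard. No smoothness of the lower order terms and
no smallness of $T$ or $L$ is required. Theorem \ref{counter} shows that
uniqueness can fail if either $n\le2$ or (H3) is dropped.

The main tool replaces the Carleman estimate by a weak form of the maximum
principle. We construct a cone of almost positive functions such that a solution
starting in it ends in it with positive probability, whatever $h$ is. This lets
us carry the measurement backward in time without losing its positivity. The
backward iteration is modeled on decoupling fields for forward-backward equations
\cite{MWZZ}, and for existence we use the continuation method of \cite{HP}. The
local inversion is a Neumann series around an isometry, as for the Beltrami
equation \cite{AIM}. The role of the number two goes back to the classical
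relation between the angle of a cone and the moments of its exit time \cite{Bur}.
The counterexample adapts the gambler's doubling strategy.

We write $\|\cdot\|_q$ for the norm of $L^q(I)$, $\langle u,v\rangle=\int_Iuv\,\dd x$
and $u_\pm=\max\{\pm u,0\}$. Spaces of progressively measurable processes carry the
subscript $\F$. The space of square integrable $\F_t$-measurable variables with
values in $X$ is $L^2(\F_t;X)$, or $L^2(\F_t)$ if $X=\mathbb R$. Unless
indicated otherwise, constants depend only on $\alpha,\beta,T,\omega,L,r_0$,
$\varpi$ and $n$.

Section 2 collects estimates for the direct problem. Section 3 proves the
persistence of positivity. Section 4 applies it to the inverse problem, and
Section 5 contains the counterexamples. One It\^o formula is proved in the
Appendix.

\section{Well-posedness}

Decreasing $\beta$ if necessary, we assume $\beta\le\frac\alpha2$ and put
$\beta_1=\frac\alpha2-\beta\in[0,1-\frac\alpha2)$. Let $V$ consist of all
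$u\in L^2(I)\cap H^1_{\rm loc}((0,1])$ such that
$\|u\|_V:=\|x^{\alpha/2}u_x\|_2<\infty$, $u(1)=0$, and also $u(0)=0$ if $\alpha<1$.
Let $A:V\to V'$ be the operator of the form $\int_Ix^\alpha u_xv_x\dd x$. We use
the same letter for its self-adjoint realization in $L^2(I)$, and set
$S(t)=e^{-tA}$. Fix an interval $\omega_1$ with $\omega\Subset\omega_1\Subset I$,
and $\chi\in C_0^\infty(I)$ equal to $1$ on $\omega_1$.

\begin{lem}\label{emb}
For $u\in V$, $w\in D(A^{3/8})$, measurable $E\subset I$ and $\gamma>0$,
\begin{align}
\int_Eu^2\dd x&\le C|E|^{1-\alpha/2}\|u\|_V^2,\label{sob}\\
\|x^{-\beta_1}u\|_2&\le\gamma\|u\|_V+C(\gamma)\|u\|_2,\label{hardy}\\
\|w\|_{C(\overline\omega_1)}&\le\gamma\|A^{3/8}w\|_2+C(\gamma)\|w\|_2.\label{ehr}
\end{align}
\end{lem}

{\noindent\bf Proof.} The Cauchy--Schwarz inequality gives
\begin{align}\label{point}
u(x)^2\le\|u\|_V^2\int_x^1\zeta^{-\alpha}\dd\zeta,\qquad{\rm and}\quad
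u(x)^2\le\|u\|_V^2\int_0^x\zeta^{-\alpha}\dd\zeta\quad{\rm if}\ \alpha<1.
\end{align}
Hence $u(x)^2\le Cx^{1-\alpha}(1+|\ln x|)\|u\|_V^2\le Cx^{-\alpha/2}\|u\|_V^2$, which
proves (\ref{sob}). Since $1-\alpha-2\beta_1>-1$, we get (\ref{hardy}) by using the
first of these two bounds on a small interval at $0$. Finally,
$\|u\|^2_{C(\overline\omega_1)}\le C\|u\|_2\|u\|_V$. So the spectral component $w_j$
of $w$ on $\{2^j\le A<2^{j+1}\}$ satisfies
$\|w_j\|_{C(\overline\omega_1)}\le C2^{j/4}\|w_j\|_2$, and summation gives
(\ref{ehr}).\hfill$\Box$

\vspace{2mm}
Let $\mathcal Lu=-Au+au_x+bu$. Throughout, $a,b,c_k$ are progressively measurable
and
\begin{align}\label{coef}
|a|\le Lx^\beta,\qquad|b|\le L,\qquad|c_k|\le L.
\end{align}
Along with (\ref{eq}) we consider
\begin{align}\label{inh}
\dd y=(\mathcal Ly+F)\dd t+\sum_k(c_ky+G_k+h_kr_k)\dd B_k .
\end{align}
Solutions are understood in the variational sense for $V\subset L^2(I)\subset V'$.
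They are sought in
$\mathcal H=L^2_\F(\Omega;C([0,T];L^2(I)))\cap L^2_\F(0,T;V)$, or in the same space
over a subinterval. Let $\mathcal D$ be the space of progressively measurable pairs
$(F,G)$ with
\[
\|(F,G)\|_{\mathcal D}^2=\E\int_0^T\|x^{\beta_1}F\|_2^2\dd t
+\mathop{\rm ess\,sup}_t\E\|G(t)\|_2^2<\infty .
\]

\begin{thm}\label{wp}
Assume (H1) and (H2), and let $h\in L^2_\F(0,T;\mathbb R^n)$, $(F,G)\in\mathcal D$.
Then (\ref{eq}), also with $f+F$ and $g_k+G_k$ in place of $f$ and $g_k$, has a
unique solution in $\mathcal H$. So does (\ref{inh}) on $[s,T]$, $s<T$, for given
$y(s)\in L^2(\F_s;L^2(I))$. The latter solution satisfies
\begin{align}\label{reg}
\|y\|_{\mathcal H}^2\le C\mathcal E,\qquad
\E\|A^{3/8}(\chi y(T))\|_2^2\le C\,\E\|A^{3/8}S(T-s)(\chi y(s))\|_2^2+C\mathcal E,
\end{align}
where $\mathcal E=\E\|y(s)\|_2^2+\E\int_s^T|h|^2\dd t+\|(F,G)\|^2_{\mathcal D}$. In
particular,
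\begin{align}\label{trace}
\E\|y(T)\|^2_{C(\overline\omega_1)}\le C(T-s)^{-3/4}\mathcal E .
\end{align}
\end{thm}

{\noindent\bf Proof.} By (\ref{hardy}), $\|F\|_{V'}\le C\|x^{\beta_1}F\|_2$ and
\begin{align}\label{conv}
\int_Ix^\beta|u||u_x|\dd x\le\gamma\|u\|_V^2+C(\gamma)\|u\|_2^2 .
\end{align}
Thus the drift is Lipschitz from $V$ to $V'$, and it is strongly dissipative up to a
multiple of $\|\cdot\|_2^2$. The diffusion is Lipschitz on $L^2(I)$. Under these
conditions the variational theory \cite{KR} gives existence, uniqueness and the first
bound in (\ref{reg}).

The process $w=\chi y$ solves
$\dd w=(-Aw+\tilde F)\dd t+\sum_k(\tilde G_k+h_k\chi r_k)\dd B_k$, where
\[
\|\tilde F\|_2\le C\big(\|y\|_V+\|x^{\beta_1}F\|_2\big),\qquad
\|\tilde G\|_2\le C\big(\|y\|_2+\|G\|_2\big).
\]
We have $\|A^{3/8}(\chi r_k)\|_2\le C\|\chi r_k\|_V\le C$ and
$\|A^{3/8}S(t)\|\le Ct^{-3/8}$, and $t^{-3/8}$ is square integrable. Duhamel's
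formula and It\^o's isometry give the second bound. Then (\ref{ehr}) gives
(\ref{trace}).\hfill$\Box$

\vspace{2mm}
By taking difference quotients of $f$ and $g_k$, every solution of (\ref{eq}) can be
viewed as a solution of an equation (\ref{inh}). So $y(x_0,T)$ is well defined in
$L^2(\F_T)$.

From now on we fix
\begin{align}\label{p}
p>1+\frac8{2-\alpha},\qquad p'=\frac p{p-1},\qquad\theta=\frac1{p-1}.
\end{align}
The proof of the next lemma is postponed to the Appendix.

\begin{lem}\label{ito}
Let $\sigma\le\tau\le T$ be stopping times, and let $u$, with paths in
$C([\sigma,\tau];L^2(I))\cap L^2(\sigma,\tau;V)$, solve
$\dd u=(\mathcal Lu+F)\dd t+\sum_k(c_ku+G_k)\dd B_k$. Suppose that almost surely
$u_+(\sigma)\in L^p(I)$ and
$\int_\sigma^\tau(\|x^{\beta_1}F\|_2^2+\|F_+\|_p^2+\|G\|_p^2)\dd t<\infty$. Then
$v=u_+$ is continuous in $L^p(I)$, $v^{p/2}\in V$ for a.e. $t$, and
\begin{align}
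\dd\|v\|_p^p&=\mathfrak a\,\dd t+p\sum_k\langle v^{p-1},c_kv+G_k\rangle\dd B_k,\nonumber\\
\mathfrak a&\le-\|v^{p/2}\|_V^2+C\|v\|_p^p+p\langle v^{p-1},F\rangle
+C\langle v^{p-2},|G|^2\rangle.\label{drift}
\end{align}
Moreover, for every $\Gamma\in\F_\sigma$,
\begin{align}\label{mom}
\E\one_\Gamma\|v(\tau)\|_p^2\le C\,\E\one_\Gamma\Big(\|v(\sigma)\|_p^2
+\int_\sigma^\tau\big(\|F_+\|_p^2+\|G\|_p^2\big)\dd t\Big).
\end{align}
\end{lem}

\section{Persistence of positivity for the stochastic degenerate equation}

In this section and the next, $n\le2$ and (H2), (H3) hold. If $n=1$, we put
$r_2=r_1$ and read all integrals against $B_2$ as zero. We consider
\begin{align}\label{lin}
\dd y=\mathcal Ly\,\dd t+\sum_k(c_ky+h_kr_k)\dd B_k .
\end{align}
When we speak of a solution on $[s,s']\subset[0,T]$, it is understood that
$h\in L^2_\F(s,s';\mathbb R^n)$ and $y(s)\in L^2(\F_s;L^p(I))$. By Lemma \ref{ito},
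applied to $\pm y$, such a solution is continuous in $L^p(I)$ and
\begin{align}\label{lp}
\E\|y(t)\|_p^2\le C\,\E\Big(\|y(s)\|_p^2+\int_s^t|h|^2\Big).
\end{align}

We begin with a weight function. Put $P(x)=Lx^{\beta+1-\alpha}/(\beta+1-\alpha)$.
Choose a smooth positive function $\phi$ on $I$ such that
\[
\phi(x)=\int_x^1\zeta^{-\alpha}e^{-P(\zeta)}\dd\zeta\ \ {\rm near}\ 1,\qquad
\phi(x)=\left\{\begin{array}{ll}\int_0^x\zeta^{-\alpha}e^{P(\zeta)}\dd\zeta,&\alpha<1,\\
1,&\alpha\ge1,\end{array}\right.\ {\rm near}\ 0,
\]
and multiply it by a constant so that $\phi\le\min\{1,r_0/3\}$. Then $\phi\in V$, and
$(x^\alpha\phi_x)_x=Lx^\beta|\phi_x|$ near both endpoints. Integration by parts shows
that $A\phi$ is the function $-(x^\alpha\phi_x)_x$. Hence, for a constant
$\Lambda_0>0$,
\begin{align}\label{sub}
\mathcal L\phi\ge-\Lambda_0\phi,\qquad\|x^{\beta_1}\mathcal L\phi\|_2\le C .
\end{align}
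Near $1$, $\phi$ is comparable to $1-x$. If $\alpha<1$, it is comparable to
$x^{1-\alpha}$ near $0$. By (\ref{point}), $u^2\le C\phi\|u\|_V^2$ near each zero of
$\phi$. Together with (\ref{sob}) this gives, for all $l>0$ and $u\in V$,
\begin{align}\label{layer}
|\{\phi<l\}|\le Cl,\qquad\int_{\{\phi<l\}}u^2\dd x\le Cl^2\|u\|_V^2 .
\end{align}

For $K>0$ define
\begin{align*}
\mathcal C_K&=\big\{\eta\in L^p(I):\ \|(m\phi-\eta)_+\|_p<m/K\ \hbox{for some}\ m>0\big\},\\
\mathcal P_K&=\big\{\pi\in L^{p'}(I):\ \pi\ge0,\ \langle\pi,\phi\rangle=1,\ \|\pi\|_{p'}\le K\big\}.
\end{align*}
The cone $\mathcal C_K$ is open, and it is stable under adding nonnegative functions.
It is enough to use rational $m$ in its definition. Since
$\eta\ge m\phi-(m\phi-\eta)_+$,
\begin{align}\label{dual}
\langle\pi,\eta\rangle>0\qquad\hbox{for}\ \pi\in\mathcal P_K,\ \eta\in\mathcal C_K .
\end{align}

\begin{thm}\label{pers}
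Let $n\le2$ and assume (H2), (H3) and (\ref{coef}). There is $K_0>1$ such that, for
every $K\ge K_0$ and every solution of (\ref{lin}) on $[s,s']$,
\[
\PP\big(y(s)\in\mathcal C_K\big)>0\quad\Longrightarrow\quad
\PP\big(y(s')\in\mathcal C_K\big)>0 .
\]
\end{thm}

{\noindent\bf Remark 3.1.} The same $K$ occurs on both sides. This is what will keep
the step size in Section 4 from shrinking.

\vspace{2mm}
The proof rests on two lemmas. The first says that a small function is either seen by
$\phi$ or strongly dissipated. The second describes solutions over short times.

\begin{lem}\label{interp}
For every $R\ge1$ there is $\varepsilon_0\in(0,1)$ such that, if $v\ge0$,
$v^{p/2}\in V$ and $\|v\|_p^p\le\varepsilon\le\varepsilon_0$, then
\[
R\|v\|_p^p\le\langle v^{p-1},\phi\rangle+\varepsilon^\theta\|v^{p/2}\|_V^2 .
\]
\end{lem}

{\noindent\bf Proof.} Let $l=\varepsilon^{3/(4p)}$ and $E=\{v>l/R\}$, so that
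$|E|\le R^p\varepsilon^{1/4}$. Outside $E\cup\{\phi<l\}$ we have $Rv\le\phi$. By
(\ref{layer}) and (\ref{sob}),
\[
R\|v\|_p^p\le\langle v^{p-1},\phi\rangle
+C(R)\big(\varepsilon^{3/(2p)}+\varepsilon^{(2-\alpha)/8}\big)\|v^{p/2}\|_V^2 .
\]
Both exponents exceed $\theta$ by (\ref{p}).\hfill$\Box$

\begin{lem}\label{freeze}
There is $C_0\ge1$, and for every $\gamma>0$ there is $\delta>0$, with the following
property. Let $y$ solve (\ref{lin}) on $[s,s']$ with $s'-s\le\delta$, and let
$s\le\sigma\le\tau\le s'$ be stopping times. For $m_1(\sigma),m_2(\sigma)\in
L^2(\F_\sigma)$ put
\begin{align}\label{z}
\rho_k=r_k(\cdot,s),\quad m_k(t)=m_k(\sigma)+\int_\sigma^th_k\dd B_k,\quad
z=m_1\rho_1+m_2\rho_2-y .
\end{align}
Then, with $m=(m_1,m_2)$, for either sign and every $\Gamma\in\F_\sigma$,
\[
\E\one_\Gamma\|z_\pm(\tau)\|_p^2\le C_0\E\one_\Gamma\|z_\pm(\sigma)\|_p^2
+\gamma\,\E\one_\Gamma|m(\tau)|^2 .
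\]
\end{lem}

{\noindent\bf Proof.} Let $\gamma'>0$. Cutting off near the endpoints and mollifying,
we obtain $\F_s$-measurable functions $\tilde\rho_k\in C_0^\infty(I)$ with
$\|\tilde\rho_k-\rho_k\|_p\le\gamma'$ and
$\|\tilde\rho_k\|_\infty+\|\mathcal L\tilde\rho_k\|_\infty\le C(\gamma')$. The process
$u=\sum_jm_j\tilde\rho_j-y$ solves the equation of Lemma \ref{ito} with
\[
F=-\sum_jm_j\mathcal L\tilde\rho_j,\qquad
G_k=-c_k\sum_jm_j\tilde\rho_j+h_k(\tilde\rho_k-r_k).
\]
If $\varpi(\delta)\le\gamma'$, then
$\|F\|_p+\|G\|_p\le C(\gamma')|m|+C\gamma'|h|$. Since $m$ is a square integrable
martingale after $\sigma$,
\[
\E\one_\Gamma\int_\sigma^\tau|m|^2\dd t\le\delta\,\E\one_\Gamma|m(\tau)|^2,\qquad
\E\one_\Gamma\Big(|m(\sigma)|^2+\int_\sigma^\tau|h|^2\dd t\Big)=\E\one_\Gamma|m(\tau)|^2 .
\]
Apply (\ref{mom}) to $\pm u$ and use $\|u-z\|_p\le2\gamma'|m|$. This gives the
assertion with $C\gamma'^2+C(\gamma')\delta$ in place of $\gamma$. It remains to
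choose $\gamma'$ and then $\delta$.\hfill$\Box$

\vspace{2mm}
{\noindent\bf Proof of Theorem \ref{pers}.} The argument has three steps.

{\em Step 1. A differential inequality.}

Multiplying $(y,h)$ by a positive constant, we may assume that
$\Gamma=\{\|(\phi-y(s))_+\|_p<1/K\}$ has positive probability. Put
$\varepsilon=K^{-p}$. With $\Lambda_1>0$ to be chosen, define a scalar process by
\[
\dd m=-(\Lambda_0+\Lambda_1)m\,\dd t+h\cdot\dd B,\qquad m(s)=1 .
\]
As long as $m>0$, Lemma \ref{ito} applies to $u=m\phi-y$. Indeed, by (\ref{sub}),
\[
F=-m\big(\mathcal L\phi+(\Lambda_0+\Lambda_1)\phi\big)\le-\Lambda_1m\phi,\qquad
G_k=-c_km\phi-h_k(r_k-\phi).
\]
Set $\bar v=u_+/m$, $\bar h=h/m$ and
\[
X=\|\bar v\|_p^p,\quad D=\|\bar v^{p/2}\|_V^2,\quad
J=\langle\bar v^{p-1},1\rangle,\quad J_\phi=\langle\bar v^{p-1},\phi\rangle .
\]
We work where $0<X\le\varepsilon$, so that $J_\phi\le J\le1$. The product rule for
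$X=m^{-p}\|u_+\|_p^p$ gives $\dd X=\mathfrak b\,\dd t+\Sigma\cdot\dd B$, where
\[
\Sigma_k=Z_k-pX\bar h_k,\qquad
Z_k=p\big\langle\bar v^{p-1},c_k(\bar v-\phi)-\bar h_k(r_k-\phi)\big\rangle,
\]
and
\[
\mathfrak b\le-D+CX+p\Lambda_1(X-J_\phi)
+C\big\langle\bar v^{p-2},\phi^2+|\bar h|^2\big\rangle+CX|\bar h|^2-p\,\bar h\cdot Z .
\]
The constants $C$ do not depend on $\varepsilon$ or $\Lambda_1$. By H\"older's
inequality, $\langle\bar v^{p-2},1\rangle\le J^{1-\theta}$ and
$\langle\bar v^{p-2},\phi^2\rangle\le J_\phi^{1-\theta}$. Also
$|\bar h\cdot Z|\le C(X+J_\phi)+C|\bar h|^2(X+J)$. Therefore
\[
\mathfrak b\le-D+p\Lambda_1(\varepsilon-J_\phi)+C(X+J_\phi)^{1-\theta}
+C|\bar h|^2(X+J)^{1-\theta}.
\]
The positivity of the profiles enters now. Since $r_k-\phi\ge2r_0/3$, the formula for
$\Sigma_k$ yields
\begin{align}\label{hbar}
|\bar h|(X+J)\le C\big(|\Sigma|+X+J_\phi\big).
\end{align}
Hence $|\bar h|^2(X+J)^{1-\theta}\le CX^{-1-\theta}|\Sigma|^2+C(X+J_\phi)^{1-\theta}$.
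As $(X+J_\phi)^{1-\theta}\le\varepsilon^{-\theta}(\varepsilon+J_\phi)$, there is $C_1>0$,
independent of $\varepsilon$ and $\Lambda_1$, such that
\[
\mathfrak b\le-D+p\Lambda_1(\varepsilon-J_\phi)
+C_1\varepsilon^{-\theta}(\varepsilon+J_\phi)+C_1X^{-1-\theta}|\Sigma|^2 .
\]
Choose $p\Lambda_1=(C_1+1)\varepsilon^{-\theta}$ and $R=2C_1+1$. Let
$K_0=\varepsilon_0^{-1/p}$, with $\varepsilon_0$ from Lemma \ref{interp}. That lemma gives
$D+\varepsilon^{-\theta}J_\phi\ge R\varepsilon^{-\theta}X$, and so
\begin{align}\label{key}
\mathfrak b\le R\varepsilon^{-\theta}(\varepsilon-X)+C_1X^{-1-\theta}|\Sigma|^2 .
\end{align}

{\em Step 2. Moving away from the boundary of the cone.}

We claim that, for every $K'>K$, either $\PP(y(s')\in\mathcal C_K)>0$, or
\begin{align}\label{deep}
\PP\big(y(\sigma)\in\mathcal C_{K'}\big)>0\quad\hbox{for some stopping time}\
\sigma\in[s,s'].
\end{align}
Put $\varepsilon'=(2K')^{-p}$. We may assume $X(s)>\varepsilon'$ almost surely, since
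otherwise (\ref{deep}) holds with $\sigma=s$. For $j\ge2$, let $\sigma_j$ be the first
time at which $m\le1/j$ or $X\notin(\varepsilon',\varepsilon)$, and $\sigma_j=s'$ if
there is no such time. Let $\sigma=\lim\sigma_j$ and
\[
Y=e^{\lambda t}\big(e^{q(\varepsilon-X)}-1\big),\qquad
q=2C_1(\varepsilon')^{-1-\theta},\quad\lambda=R\varepsilon^{-\theta}e^q .
\]
On $\Gamma$ and up to time $\sigma_j$, the process $Y$ is nonnegative and bounded
uniformly in $j$. By (\ref{key}) its drift is nonnegative, and its diffusion
coefficient has length at least $q|\Sigma|$. It\^o's formula for $Y^2$ then gives
$\E\one_\Gamma\int_s^\sigma|\Sigma|^2\dd t<\infty$.

By (\ref{hbar}), $\int_s^\sigma|\bar h|^2\dd t<\infty$ almost surely on $\Gamma$. Since
$\dd m=m(-(\Lambda_0+\Lambda_1)\dd t+\bar h\cdot\dd B)$, it follows that
$\inf_{[s,\sigma]}m>0$ there. Thus $\sigma_j=\sigma$ for all large $j$. Optional stopping
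gives $\E\one_\Gamma Y(\sigma)\ge\E\one_\Gamma Y(s)>0$. So $X(\sigma)<\varepsilon$ on a
part of $\Gamma$ of positive probability. On this event either $X(\sigma)=\varepsilon'$,
and then $y(\sigma)\in\mathcal C_{K'}$, or $\sigma=s'$ and $y(s')\in\mathcal C_K$. The
claim follows.

{\em Step 3. Staying in the cone.}

We find $K'>K$ and $\delta>0$, depending only on $K$ and the constants of the problem,
such that (\ref{deep}) implies $\PP(y(s')\in\mathcal C_K)>0$ whenever $s'-s\le\delta$.
With Step 2 this proves the theorem on short intervals. The general case follows by
subdivision.

Let $\kappa=r_0/(2L)\le\frac12$. For $m=(m_1,m_2)\in\mathbb R^2$ put
\[
\Phi(m)=(m_1+\kappa m_2)(m_2+\kappa m_1)=\kappa|m|^2+(1+\kappa^2)m_1m_2\le2|m|^2 ,
\]
and let $\mathcal S$ be the sector where both factors are positive. Let
$\rho_k=r_k(\cdot,s)$. If $m\in\mathcal S$ and, say, $m_1\ge m_2$, then $m_1>0$ and
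$m_2>-\kappa m_1$. Hence $m_1\rho_1+m_2\rho_2\ge r_0m_1/2$. By symmetry,
\begin{align}\label{sector}
m_1\rho_1+m_2\rho_2\ge r_0|m|/3\ge|m|\phi\qquad\hbox{for all}\ m\in\mathcal S .
\end{align}

Assume (\ref{deep}). After another rescaling of $(y,h)$, the event
$\Gamma'=\{\|(\phi-y(\sigma))_+\|_p<1/K'\}$ has positive probability. Define $m$ and $z$
by (\ref{z}), with $m_1(\sigma)=m_2(\sigma)=m_0$ for a constant $m_0>0$. On $\Gamma'$,
\[
\|z_+(\sigma)\|_p\le\|(2Lm_0-\phi)_+\|_p+1/K'\le Cm_0^{1+1/p}+1/K'
\]
by (\ref{layer}). Choose $m_0$ small and then $K'$ large, so that
$2K^2C_0\|z_+(\sigma)\|_p^2<m_0^2$ on $\Gamma'$. Take $\delta$ from Lemma \ref{freeze}
with $\gamma=\kappa/(2K^2)$. Put
\[
W=\Phi(m)-2K^2\|z_+\|_p^2,\qquad\tau=s'\wedge\inf\{t\ge\sigma:W(t)\le0\}.
\]
The square integrable martingales $m_1$ and $m_2$ are orthogonal, so
$\E\one_{\Gamma'}m_1(\tau)m_2(\tau)=m_0^2\PP(\Gamma')$. Lemma \ref{freeze} now gives
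\[
\E\one_{\Gamma'}W(\tau)\ge\E\one_{\Gamma'}\big(m_0^2-2K^2C_0\|z_+(\sigma)\|_p^2\big)>0 .
\]
Thus $W>0$ on all of $[\sigma,s']$ with positive probability. On this event $\Phi(m)$
never vanishes, so $m(s')\in\mathcal S$. By (\ref{sector}), at time $s'$,
\[
\|(|m|\phi-y)_+\|_p^2\le\|z_+\|_p^2<\frac{\Phi(m)}{2K^2}\le\frac{|m|^2}{K^2}.
\]
This means that $y(s')\in\mathcal C_K$.\hfill$\Box$

\section{Stability and solvability for the inverse problem}

The two main results are the following.

\begin{thm}\label{stab}
Let $\alpha\in(0,2)$, $n\le2$, and assume (H1)--(H3). For $i=1,2$, let $y^{(i)}$ solve
(\ref{eq}) with $(\mu^{(i)},h^{(i)})\in\mathbb R\times L^2_\F(0,T;\mathbb R^n)$. Then
\begin{align}\label{main}
|\mu^{(1)}-\mu^{(2)}|^2+\E\int_0^T|h^{(1)}-h^{(2)}|^2\dd t
\le C\,\E\min_{x\in\overline\omega}\big|(y^{(1)}-y^{(2)})(x,T)\big|^2,
\end{align}
where $C=C(\alpha,\beta,T,\omega,L,r_0,\varpi)$.
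\end{thm}

\begin{thm}\label{onto}
Under the assumptions of Theorem \ref{stab}, let $\nu$ be an $\F_T$-measurable random
probability measure on $\overline\omega$, for example $\nu=\delta_{x_0}$. Then
\[
\mathcal M:\mathbb R\times L^2_\F(0,T;\mathbb R^n)\to L^2(\F_T),\qquad
\mathcal M(\mu,h)=\int_{\overline\omega}y(x,T)\,\nu(\dd x),
\]
is a bijection. Both $\mathcal M$ and $\mathcal M^{-1}$ are Lipschitz, with constants
independent of $\nu$.
\end{thm}

\subsection{Backward propagation of the measurement}

Let $\mathcal P_*$ be the set of $\F_T$-measurable random probability densities
supported in $\overline\omega_1$ that belong to $L^\infty(\Omega\times I)$. Given a
measurement $\ell$ at time $s'$, we look for a measurement $\pi$ at an earlier time $s$
such that all solutions of (\ref{lin}) on $[s,s']$ satisfy
\begin{align}
\E|\langle\pi,y(s)\rangle|^2&\le C\,\E|\langle\ell,y(s')\rangle|^2,\label{back}\\
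\E\int_s^{s'}|h|^2\dd t&\le C\,\E|\langle\ell,y(s')\rangle|^2+C\,\E\|y(s)\|_p^2.\label{forw}
\end{align}

\begin{lem}\label{step}
(i) For each $K\ge K_0$ there are $\delta=\delta(K)>0$ and $C=C(K)$ with the following
property. If $0<s'-s\le\delta$ and $\ell$ is $\F_{s'}$-measurable with values in
$\mathcal P_K$, then (\ref{back}) and (\ref{forw}) hold for some $\F_s$-measurable $\pi$
with values in $\mathcal P_K$.

(ii) There are $s\in(0,T)$, $K\ge K_0$ and $C$ such that the same conclusion holds for
$s'=T$ and every $\ell\in\mathcal P_*$.
\end{lem}

{\noindent\bf Proof.} We treat both cases together. Let $\rho_k=r_k(\cdot,s)$ and
$\bar\rho=(\rho_1+\rho_2)/2$, and put
$\hat\ell(\eta)=\langle\ell,\eta\rangle/\langle\ell,\bar\rho\rangle$. Then
\begin{align}\label{lhat}
|\hat\ell(\eta)|\le K\|\eta\|_p\ \ \hbox{in case (i)},\qquad
|\hat\ell(\eta)|\le r_0^{-1}\|\eta\|_{C(\overline\omega_1)}\ \ \hbox{in case (ii)}.
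\end{align}

{\em Step 1. Inversion on a short interval.}

Each $\xi\in L^2(\F_{s'})$ has a unique representation $\xi=\xi_s+M_1+M_2$, with
$\xi_s=\E(\xi|\F_s)$ and $M_k=\int_s^{s'}h_k\dd B_k$. Let $y$ solve (\ref{lin}) with this
$h$ and with $y(s)=\xi_s\bar\rho$. Define $\mathcal T\xi=\hat\ell(y(s'))$. We use
(\ref{z}) with $\sigma=s$ and $m_k(s)=\xi_s/2$. Then $z(s)=0$,
$\E|m(s')|^2\le\E\xi^2$, and
\[
\mathcal T\xi-\xi=\frac{\langle\ell,\rho_1-\rho_2\rangle}{\langle\ell,\rho_1+\rho_2\rangle}
(M_1-M_2)-\hat\ell(z(s')).
\]
As $\ell\ge0$, the quotient has modulus at most $k_0=(L-r_0)/(L+r_0)<1$. By
orthogonality, $\E(M_1-M_2)^2=\E(M_1+M_2)^2\le\E\xi^2$.

We claim that $\E|\hat\ell(z(s'))|^2\le\frac14(1-k_0)^2\E\xi^2$ when $s'-s$ is small,
uniformly in $\ell$. In case (i) this follows from (\ref{lhat}) and Lemma \ref{freeze}.
In case (ii), (\ref{reg}) and $\|\chi\rho_k\|_V\le C$ give
$\E\|A^{3/8}(\chi z(T))\|_2^2\le C\E\xi^2$, uniformly in $s$. By (\ref{ehr}),
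\[
\E\|z(T)\|^2_{C(\overline\omega_1)}\le C\gamma^2\E\xi^2+C(\gamma)\E\|z(T)\|_p^2 .
\]
We first choose $\gamma$ and then apply Lemma \ref{freeze}. This proves the claim, and
fixes $\delta$ in case (i) and $s$ in case (ii). Consequently
$\|\mathcal T-{\rm Id}\|\le(1+k_0)/2$, and $\mathcal T$ is invertible on $L^2(\F_{s'})$
with $\|\mathcal T^{-1}\|\le2/(1-k_0)$.

{\em Step 2. The measurement at time $s$.}

For $\eta\in L^2(\F_s;L^p(I))$, let $y_\eta$ solve (\ref{lin}) with $h=0$ and
$y_\eta(s)=\eta$. Put $\xi_\eta=\mathcal T^{-1}\hat\ell(y_\eta(s'))$. By (\ref{lhat})
and either (\ref{lp}) or (\ref{trace}),
\begin{align}\label{xi}
\E\xi_\eta^2\le C_2^2\,\E\|\eta\|_p^2,
\end{align}
with $C_2$ independent of $\ell$. So there is $\tilde\pi\in L^2(\F_s;L^{p'}(I))$ such that
$\E\xi_\eta=\E\langle\tilde\pi,\eta\rangle$ for all $\eta$. The whole construction
commutes with multiplication by $\one_\Gamma$ for $\Gamma\in\F_s$. Hence
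$\E(\xi_\eta|\F_s)=\langle\tilde\pi,\eta\rangle$. Use (\ref{xi}) for
$\eta=\one_\Gamma\eta_0$, with $\eta_0$ in a countable dense subset of $L^p(I)$, and note
that $\xi_{\bar\rho}=1$. We find that, almost surely,
\begin{align}\label{pi}
\|\tilde\pi\|_{p'}\le C_2,\qquad\langle\tilde\pi,\bar\rho\rangle=1 .
\end{align}
By linearity, the solution with initial value $\eta$ and intensity $h$ satisfies
\begin{align}\label{rep}
\mathcal T^{-1}\hat\ell(y(s'))=\xi_\eta+\int_s^{s'}h\cdot\dd B .
\end{align}
Since $\langle\ell,\bar\rho\rangle\ge\min\{1,r_0\}$, this gives (\ref{forw}). Conditioning
on $\F_s$ gives (\ref{back}) with $\tilde\pi$ in place of $\pi$.

{\em Step 3. Positivity and normalization.}

Let $K_1=K$ in case (i). In case (ii), choose $K_1\ge K_0$, depending on $\ell$, so that
$\ell/\langle\ell,\phi\rangle$ takes values in $\mathcal P_{K_1}$. Fix
$\eta_0\in\mathcal C_{K_1}$, and suppose that
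$\Gamma=\{\langle\tilde\pi,\eta_0\rangle<0\}$ has positive probability. Then
\[
\eta=\one_\Gamma\big(\eta_0-\langle\tilde\pi,\eta_0\rangle\bar\rho\big)
\]
lies in $\mathcal C_{K_1}$ on $\Gamma$, and $\E(\xi_\eta|\F_s)=0$. By martingale
representation we can choose $h$ so that the right side of (\ref{rep}) vanishes. Then
$\langle\ell,y(s')\rangle=0$ almost surely, which contradicts Theorem \ref{pers} and
(\ref{dual}).

By separability, $\tilde\pi$ is therefore almost surely nonnegative on all of
$\mathcal C_{K_1}$. This cone contains $\phi+\eta_1+\eta_2$ whenever $\eta_1\ge0$ and
$\|\eta_2\|_p<1/K_1$. Hence
\[
\tilde\pi\ge0,\qquad\|\tilde\pi\|_{p'}\le K_1\langle\tilde\pi,\phi\rangle .
\]
By (\ref{pi}) and (\ref{layer}), for every $l>0$,
\[
L^{-1}\le\langle\tilde\pi,1\rangle\le C_2(Cl)^{1/p}+l^{-1}\langle\tilde\pi,\phi\rangle .
\]
Taking $l$ small, we get $\langle\tilde\pi,\phi\rangle\ge c_*>0$, with $c_*$ independent
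of $\ell$. Thus $\pi=\tilde\pi/\langle\tilde\pi,\phi\rangle$ satisfies (\ref{back}). In
case (i) it takes values in $\mathcal P_K$, because $K_1=K$. In case (ii) it does so for
$K=\max\{K_0,C_2/c_*\}$, which does not depend on $\ell$.\hfill$\Box$

\subsection{Proofs of Theorems \ref{stab} and \ref{onto}}

{\noindent\bf Proof of Theorem \ref{stab}.} Denote the differences by $y$, $h$ and $\mu$.
By (H1), $y$ solves (\ref{lin}) with $y(0)=\mu$. The coefficients $a,b,c_k$ are difference
quotients of $f$ and $g_k$, and they satisfy (\ref{coef}).

Take $s$ and $K$ from Lemma \ref{step}(ii). Fix a partition
$0=t_0<\dots<t_{N-1}=s<t_N=T$ whose steps in $[0,s]$ are at most $\delta(K)$. Let
$\ell\in\mathcal P_*$. Using part (ii) once and then part (i) repeatedly, we obtain
$\pi_{N-1},\dots,\pi_0$ with values in $\mathcal P_K$ such that
\[
\E|\langle\pi_j,y(t_j)\rangle|^2\le C\,\E|\langle\ell,y(T)\rangle|^2,\qquad0\le j<N .
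\]
Since $\langle\pi_0,1\rangle\ge\langle\pi_0,\phi\rangle=1$, the case $j=0$ bounds $\mu^2$.
Now go forward in time, using (\ref{forw}) and (\ref{lp}) in turn on each
$[t_j,t_{j+1}]$. This gives
\[
\mu^2+\E\int_0^T|h|^2\dd t\le C\,\E|\langle\ell,y(T)\rangle|^2,
\]
with $C$ independent of $\ell$.

Let $x_*$ be the leftmost minimum point of $|y(\cdot,T)|$ in $\overline\omega$. It is
$\F_T$-measurable. For large $j$, the uniform density on $(x_*-1/j,x_*+1/j)$ belongs to
$\mathcal P_*$. We take it as $\ell$ and let $j\to\infty$. By (\ref{trace}), dominated
convergence applies and gives (\ref{main}).\hfill$\Box$

\vspace{2mm}
{\noindent\bf Proof of Theorem \ref{onto}.} For $w\in C(\overline\omega)$, the number
$\int w\,\dd\nu$ is one of the values of $w$. So both Lipschitz bounds follow from
(\ref{main}) and (\ref{trace}). Only surjectivity remains.

First let $f=g_k=0$ and $y_0=0$. Let $\nu_0$ be the uniform distribution on $\omega$, and
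let $\mathcal M_\vartheta$ be the linear map belonging to
$\vartheta\nu+(1-\vartheta)\nu_0$, $0\le\vartheta\le1$. Then
\[
\mathcal M_0(\mu,h)=\mu\langle\nu_0,S(T)1\rangle
+\sum_k\int_0^T\langle\nu_0,S(T-t)r_k(t)\rangle h_k\dd B_k .
\]
By the maximum principle, the weights lie between two positive constants. So
$\mathcal M_0$ is onto by martingale representation. The operators $\mathcal M_\vartheta$
depend continuously on $\vartheta$ and are uniformly bounded below. By the method of
continuity, $\mathcal M_1$ is onto.

In the general case, replace $f$ and $g_k$ in (\ref{eq}) by $\vartheta f+F$ and
$\vartheta g_k+G_k$. Call $\vartheta\in[0,1]$ admissible if, for all $(F,G)\in\mathcal D$
and $\zeta\in L^2(\F_T)$, some pair $(\mu,h)$ produces the measurement $\zeta$. By the
preceding paragraph and linearity, $0$ is admissible.

Consider two solutions with the same $\vartheta$ and $\zeta$, and denote differences by a
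tilde. Then $\tilde y$ solves an equation (\ref{inh}). Split it as $y'+y''$, where $y'$ is
generated by $(\tilde\mu,\tilde h)$ and $y''$ by $(\tilde F,\tilde G)$. The measurements of
$y'$ and $y''$ add up to zero. Apply Theorem \ref{stab} to the linear equation for $y'$,
and Theorem \ref{wp} to both parts. This gives
\begin{align}\label{apriori}
\|\tilde y\|_{\mathcal H}\le C\|(\tilde F,\tilde G)\|_{\mathcal D},
\end{align}
with $C$ independent of $\vartheta$.

Let $\vartheta$ be admissible, and fix $F$, $G$ and $\zeta$. To $w\in\mathcal H$ assign the
solution that has parameter $\vartheta$, measurement $\zeta$ and free terms
$\big(F+\gamma f(\cdot,w,w_x),\,G+\gamma g(\cdot,w)\big)$. By (H1), the map
$w\mapsto(f(\cdot,w,w_x),g(\cdot,w))$ is Lipschitz from $\mathcal H$ to $\mathcal D$. By
(\ref{apriori}), our assignment is a contraction for $0\le\gamma\le\gamma_0$, where
$\gamma_0>0$ does not depend on $\vartheta$. Its fixed point shows that $\vartheta+\gamma$
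is admissible, provided $\vartheta+\gamma\le1$. After finitely many steps we reach
$\vartheta=1$.\hfill$\Box$

\section{Non-uniqueness for the inverse problem}

Neither $n\le2$ nor (H3) can be removed from Theorem \ref{stab}, even for a linear
equation with additive noise and a fixed sensor.

\begin{thm}\label{counter}
Let $\alpha\in(0,2)$, $T>0$ and $x_0\in I$. There are deterministic profiles satisfying
(H2) for some $r_0$ and $L$, a potential $b\in L^\infty_\F(0,T;L^\infty(I))$ and a nonzero
$h\in L^2_\F(0,T;\mathbb R^n)$ such that the solution of (\ref{eq}) with $f=by$, $g_k=0$ and
$y(\cdot,0)=0$ satisfies $y(x_0,T)=0$ almost surely. This can be achieved in each of the
following settings:

(i) $n=3$, and (H3) holds;

(ii) $n=1$, and $t\mapsto r_1(\cdot,t)\in C^1(\overline I)$ is continuous except at $T/2$.
\end{thm}

{\noindent\bf Proof.} Let $t_*=T/2$. For a bounded deterministic function $b$ on
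$I\times(t_*,T)$, put $\ell_b(\eta)=w(x_0,T)$, where $w_t+Aw=bw$ and $w(t_*)=\eta$. By
Theorem \ref{wp}, $\ell_b$ is a bounded functional on $L^2(I)$, and it depends continuously
on $b\in L^\infty$.

{\em Step 1. Three potentials and three profiles.}

Take disjoint intervals $I_1,I_2,I_3\subset I$ and nonzero functions
$0\le\rho_k\in C_0^\infty(I_k)$. By the strong maximum principle we can normalize them so
that $[S(T-t_*)\rho_k](x_0)=1$. Let
$b_i=-\frac\lambda\delta\one_{I\setminus I_i}(x)\one_{(t_*,t_*+\delta)}(t)$. By the
Trotter--Kato theorem, $\exp(-\delta A-\lambda\one_{I\setminus I_i})$ converges strongly to
$\exp(-\lambda\one_{I\setminus I_i})$ as $\delta\to0$. So $\ell_{b_i}(\rho_k)$ tends to $1$
if $i=k$, and to $e^{-\lambda}$ otherwise. Fix $\lambda$ large and $\delta$ small, and then
add a small positive constant to each $\rho_k$. We obtain smooth functions $\rho_k>0$ on
$\overline I$ such that
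\begin{align}\label{R}
R_{ik}:=\ell_{b_i}(\rho_k)\quad\hbox{satisfies}\quad|R_{ik}-\delta_{ik}|\le\tfrac1{100}.
\end{align}

The matrix $R(t)=\big(\ell_{b_i}(S(t_*-t)\rho_k)\big)_{i,k}$ is continuous for $t\le t_*$,
and $R(t_*)=R$ is invertible. So, for $t_0<t_*$ close to $t_*$, the functions
\[
\hat r_k(\cdot,t)=\sum_l\big(R(t)^{-1}R\big)_{lk}\,\rho_l,\qquad t\in[t_0,t_*],
\]
are well defined and uniformly positive. Extend them continuously to $[0,T]$, constant in
time outside $[t_0,t_*]$. They satisfy (H2), (H3) and
\begin{align}\label{const}
\ell_{b_i}\big(S(t_*-t)\hat r_k(t)\big)=R_{ik},\qquad t\in[t_0,t_*].
\end{align}

{\em Step 2. The intensity.}

Choose $t_0<t_1<\cdots$ tending to $t_*$, and put $E_j=[t_{2j},t_{2j+1}]$ for $j\ge0$. Let
$[j]\in\{1,2,3\}$ be congruent to $j$ modulo $3$. In case (i), let $r_k=\hat r_k$, and call
$B_{[j]}$ the active noise on $E_j$. In case (ii), the active noise is always $B_1$. There
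we let $r_1=\hat r_{[j]}$ on $E_j$, interpolate linearly in the gaps, and keep $r_1$
constant in time on $[0,t_0]$ and equal to $\rho_1$ on $[t_*,T]$.

Let $\epsilon_j$ be the sign of the increment of the active noise over $E_j$. These signs
are independent and symmetric. Each $\epsilon_j$ is the integral over $E_j$, against the
active noise, of a process $u_j$ that is independent of $\F_{t_{2j}}$ and satisfies
$\E\int_{E_j}u_j^2\dd t=1$. Put
\[
N=\min\{j\ge1:\epsilon_j\ne\epsilon_0\},\qquad q=\tfrac43 .
\]
On $E_j$, give the active noise the intensity $q^ju_j\one_{\{N\ge j\}}$. All other
intensities are zero. For $j\ge1$, the event $\{N\ge j\}$ belongs to $\F_{t_{2j}}$ and has
probability $2^{1-j}$. Hence $N<\infty$ almost surely, and
\[
0<\E\int_0^T|h|^2\dd t=1+\sum_{j\ge1}q^{2j}2^{1-j}<\infty,
\]
because $q^2<2$.

{\em Step 3. The potential.}

Let $b=0$ up to time $t_*$. By Duhamel's formula and (\ref{const}),
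\[
\epsilon_0\,\ell_{b_i}(y(t_*))=\sum_{j<N}q^jR_{i[j]}-q^NR_{i[N]}.
\]
We have $\sum_{j\le N}q^j\le4q^N$ and $\sum_{l\ge1}q^{-3l}=\frac{27}{37}$. So (\ref{R})
gives
\begin{align*}
\epsilon_0\,\ell_{b_{[N]}}(y(t_*))&\le q^N\Big(\frac{27}{37}-1+\frac4{100}\Big)<0,\\
\epsilon_0\,\ell_{b_{[N-1]}}(y(t_*))&\ge q^N\Big(\frac34-\frac4{100}\Big)>0 .
\end{align*}
By continuity, there is a least $\vartheta\in[0,1]$ such that
$b=\vartheta b_{[N]}+(1-\vartheta)b_{[N-1]}$ satisfies $\ell_b(y(t_*))=0$. This $\vartheta$
is $\F_{t_*}$-measurable. Using this $b$ on $(t_*,T)$, we obtain a bounded adapted
potential. Since $h=0$ after $t_*$, we conclude that
$y(x_0,T)=\ell_b(y(t_*))=0$.\hfill$\Box$

\vspace{2mm}
{\noindent\bf Remark 5.1.} In case (ii) we may freeze the profile at the end of $E_N$
without changing $y$. The profile then becomes random, with continuous paths. So pathwise
continuity cannot replace the deterministic modulus in (H3).

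\section{Appendix}

{\noindent\bf Proof of Lemma \ref{ito}.} For $j\ge1$ define $\Psi_j$ and $\Theta_j$ by
\[
\Psi_j''(\zeta)=p(p-1)(\zeta_+\wedge j)^{p-2},\quad\Psi_j(0)=\Psi_j'(0)=0,\quad
\Theta_j(\zeta)=\int_0^\zeta(\Psi_j'')^{1/2}.
\]
Put $N_j=\int_I\Psi_j(u)\dd x$ and $w_j=\Theta_j(u)\in V$. Since $\Psi_j''$ is bounded and
continuous, It\^o's formula for variational solutions gives
\begin{align}
\dd N_j={}&\Big(-\|w_j\|_V^2+\langle\Psi_j'(u),au_x+bu+F\rangle
+\frac12\sum_k\langle\Psi_j''(u),(c_ku+G_k)^2\rangle\Big)\dd t\nonumber\\
&+\sum_k\langle\Psi_j'(u),c_ku+G_k\rangle\dd B_k .\label{A1}
\end{align}
This formula is standard, see \cite{Kry}. It follows by applying the usual It\^o formula to
$(1+\gamma A)^{-1}u$ and letting $\gamma\to0$.

For $\zeta>0$ and $i=0,1,2$, the derivative $\Psi_j^{(i)}(\zeta)$ is comparable to
$\zeta^{2-i}(\zeta\wedge j)^{p-2}$, and $\Theta_j^2$ is comparable to $\Psi_j$, uniformly in
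$j$. Hence
\[
\zeta\Psi_j'+\zeta^2\Psi_j''\le C\Psi_j,\quad\Psi_j'\le C\Theta_j\Theta_j',\quad
\Psi_j'\le C\Psi_j^{1-1/p},\quad\Psi_j''\le C\Psi_j^{1-2/p}.
\]
By (\ref{conv}) for $w_j$ and H\"older's inequality, the drift in (\ref{A1}) is at most
\begin{align}\label{A2}
-\tfrac12\|w_j\|_V^2+C\big(N_j+N_j^{1-1/p}\|F_+\|_p+N_j^{1-2/p}\|G\|_p^2\big).
\end{align}
Let $\gamma>0$. By concavity, the drift of $U=(\gamma+N_j)^{2/p}$ is at most
$C(U+\|F_+\|_p^2+\|G\|_p^2)$. We localize $e^{-Ct}U$, use Fatou's lemma and let
$\gamma\to0$. This gives (\ref{mom}) with $N_j^{2/p}$ on the left, evaluated at any stopping
time between $\sigma$ and $\tau$. As $N_j$ increases to $\|v\|_p^p$, (\ref{mom}) follows.

For the remaining assertions we may localize so that the right side of (\ref{mom}) is
finite. The bound at stopping times shows that $\sup_tN_j$ is bounded in probability. So
$\sup_t\|v\|_p<\infty$ almost surely. By dominated convergence, the stochastic integrals in
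(\ref{A1}) converge in probability, uniformly in time. By (\ref{A2}), the increasing
sequence $\int_\sigma^\tau\|w_j\|_V^2\dd t$ is then bounded almost surely. Thus
$v^{p/2}\in L^2(\sigma,\tau;V)$, and $\|w_j\|_V^2$ increases to
$\frac{4(p-1)}p\|v^{p/2}\|_V^2$.

Every term of (\ref{A1}) now converges, by monotone or dominated convergence. The term
containing $F_-$ has a finite limit because all the others do. In the limit, the gradient
term is $2\langle av^{p/2},(v^{p/2})_x\rangle$. Since $4(p-1)/p\ge2$, (\ref{conv}) gives
(\ref{drift}). Finally, $v$ is continuous in $L^2(I)$ and $\|v\|_p$ is continuous. By uniform
convexity, $v$ is continuous in $L^p(I)$.\hfill$\Box$

\end{document}
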